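# Global iteration bounds for randomized gradient descent on complex and random real homogeneous polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove global bounds for gradient methods applied to $m$ homogeneous polynomial equations of degree at most $D$ on the unit sphere in $n>m$ variables. For every complex system bounded by one on the unit ball, a safeguarded and randomly perturbed version of Hao's explicit iteration reaches residual $\varepsilon$ from every starting point in $O(D^8\varepsilon^{-6}\log^4(nD/\varepsilon))$ expected iterations. For Gaussian systems with degrees at least two and $m\ge\max(2,n/2)$, stochastic gradient descent with a small constant stepsize needs no added noise. With high probability, it reaches residual $\varepsilon$ from every starting point in an expected number of iterations polynomial in $n$, $D$ and $1/\varepsilon$. This holds up to $m=n-1$ over $\mathbb C$, where we also give a smoothed version, and up to $m=n-C\sqrt{n\log(nD/\varepsilon)}$ over $\mathbb R$. For real Gaussian systems of bounded degree with $1/2\le m/n\le\alpha<1$, one further random perturbation followed by gradient descent gives linear convergence to an exact solution, with probability tending to one.

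*Keywords:* Gradient descent; Stochastic gradient descent; Polynomial systems; Global convergence; Smoothed analysis

## 1. Introduction

Large systems of nonlinear equations are usually solved by variants of Newton's method, at the price of one linear system per iteration. Hao [1] proposed instead a gradient descent (GD) method with an explicit stepsize, and a stochastic version (SGD) that samples a few equations at a time. The convergence theorems in [1] are local, and the monotonicity of the residual asserted there can fail (Section 4.1). Later analyses of related methods typically assume a tangential cone condition [2] or a starting point near a solution [3]. This leaves a basic question: can such methods find a solution from an arbitrary starting point, and how quickly?

For polynomial systems, global guarantees are known for other algorithms. Newton continuation solves square complex systems in average and smoothed polynomial time, which answers Smale's 17th problem [4–7]. For real Gaussian systems, Montanari and Subag [8] solve up to $n-O(\sqrt{n\log n})$ equations in $n$ variables by a Hessian descent algorithm. Their guarantee for gradient descent [9] requires the ratio of equations to variables to be sufficiently small.

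In this paper, we prove three global results for gradient methods that use no linear solver, line search or homotopy.

- A safeguarded and perturbed form of Hao's iteration reaches any prescribed residual for **every** complex homogeneous system with fewer equations than variables. The iteration count involves no condition number and is polylogarithmic in the dimension (Theorem 1).
- For Gaussian systems in the ranges stated in the abstract, the sampling noise of SGD is enough. Over $\mathbb C$ this includes square systems and small Gaussian perturbations of arbitrary systems (Theorem 2).
- For real Gaussian systems of bounded degree, gradient steps and one random perturbation give accuracy $\varepsilon$ in $\mathrm{poly}(n)\log(1/\varepsilon)$ iterations with high probability. This holds at every fixed ratio $m/n\in[1/2,1)$ (Theorem 3). Nonzero solutions cease to exist at ratio one.

The negative curvature that we use over $\mathbb C$ is a quantitative form of the Hessian computation of Bott [10] and Griffiths [11] in their work on Lefschetz theorems. Over $\mathbb R$ we follow [8,9] and look for it in the kernel of the Jacobian. The coupling in Theorem 1 is adapted from Jin et al. [12]. It is known that SGD leaves a saddle point if its noise has a component in an unstable direction [13–15]. That property is usually an assumption. Here we prove it, with a polynomial lower bound, simultaneously at all approximate critical points whose residual is at least $\varepsilon$.

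Theorems 1 and 2 are polynomial in $1/\varepsilon$, so they do not produce approximate zeros in Smale's stronger sense. Our SGD uses a constant stepsize in place of the sample-dependent formula of [1]. The exponents are large and have not been optimized.

## 2. The problem setup and the gradient methods

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We consider

$$F(x)=(F_1(x),\dots,F_m(x))^T=0,\qquad x\in\mathbb S=\{x\in\mathbb K^n:\|x\|=1\},\qquad m<n, \tag{1}$$

where $F_i$ is a homogeneous polynomial of degree $d_i$, with $1\le d_i\le D$. Homogenizing a square system gives $m=n-1$, and (1) then includes its solutions at infinity. For both fields we put

$$\|F\|_\infty=\max\{\|F(z)\|:z\in\mathbb C^n,\ \|z\|\le1\}.$$

We write $k_\varepsilon$ for the first index $k$ with $\|F(x^k)\|\le\varepsilon$. Such a point $x$ is an exact zero of the system $F_i(z)-F_i(x)(x^*z)^{d_i}$, which is within $\varepsilon$ of $F$.

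Gradients and transposes refer to the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Define

$$N(x)=x/\|x\|,\qquad R=F\circ N,\qquad f_i=\tfrac12|R_i|^2,\qquad f=\sum_i f_i .$$

For $x\in\mathbb S$, let $x^\perp=\{v:x^*v=0\}$, $a_i=F_i(x)$ and $q=\sum_i d_i|a_i|^2$. Let $B_i$ and $H_i$ be the restrictions of $F_i'(x)$ and $F_i''(x)$ to $x^\perp$, and let $B$ have rows $B_i$. Each $f_i$ is invariant under nonzero scalars, so $\nabla f_i(x)\in x^\perp$. For $u,v\in x^\perp$, differentiation gives

$$\nabla f=F'(x)^*F(x)-qx,\qquad \langle\nabla f_i,v\rangle=\operatorname{Re}(\bar a_iB_iv), \tag{2}$$

$$\langle\nabla^2f\,u,v\rangle=\langle Bu,Bv\rangle+\operatorname{Re}\sum_i\bar a_iH_i(u,v)-q\langle u,v\rangle . \tag{3}$$

We have $\|F\|\le e\|F\|_\infty$ on the complex ball of radius $1+1/D$. Cauchy's estimates therefore give $\|F^{(j)}\|\le e(jD)^j\|F\|_\infty$ on the unit ball. Fix $L=C_0D$, where $C_0$ is a sufficiently large absolute constant. If $\|F\|_\infty\le1$, the chain rule yields

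$$\|R^{(j)}(x)\|,\ \|f^{(j)}(x)\|,\ \|f_i^{(j)}(x)\|\le L^j\qquad(\|x\|\ge\tfrac12,\ j=1,2,3). \tag{4}$$

Unless stated otherwise, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1. How to safeguard the stepsize?

Let $\rho=\|F(x^k)\|$, $J=R'(x^k)$ and $g=\nabla f(x^k)=J^TR(x^k)$. Hao's stepsize for the real system $R=0$ is $\|g\|^2/\|Jg\|^2$. We cap it, and we perturb the iterate when the gradient is very small:

$$x^{k+1}=\begin{cases}N(x^k-\eta g),\quad \eta=\min\Big\{\dfrac{\|g\|^2}{\|Jg\|^2},\dfrac1{2L^2\rho}\Big\},&\text{if }\|g\|\ge\rho^2/L,\\[2mm] N(x^k-g/L^2+\xi^k),&\text{otherwise.}\end{cases} \tag{5}$$

The $\xi^k$ are independent and uniform in a ball of radius $r\le1/2$ centered at the origin. If $\rho=0$, the iterate stays where it is.

Near a zero at which $F'$ is surjective, the first branch is always taken and the cap is inactive. There (5) is the iteration of [1] for $R$, followed by normalization.

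### 2.2. Stochastic gradient descent and random systems

As in [1], let the batches $S_k$ be independent uniform subsets of $\{1,\dots,m\}$ of size $s$. The SGD method is

$$x^{k+1}=N\big(x^k-\eta\,g_{S_k}(x^k)\big),\qquad g_S=\frac ms\sum_{i\in S}\nabla f_i,\qquad 1\le s\le m-1. \tag{6}$$

A *Gaussian (Kostlan) system* $G$ has components

$$G_i(x)=\sum_{|\beta|=d_i}\binom{d_i}{\beta}^{1/2}\zeta_{i\beta}\,x^\beta,$$

where the $\zeta_{i\beta}$ are independent standard Gaussians in $\mathbb K$ with $\mathbb E|\zeta_{i\beta}|^2=1$. Its law is invariant under orthogonal or unitary changes of variables, according to the field.

Let $F=\bar F+\sigma G$, where $\bar F$ is a fixed system of the same degrees. Taking $x=e_1$ shows the following at every fixed $x\in\mathbb S$. In an orthonormal basis of $x^\perp$, the entries $a_i$, $(B_i)_j$ and $(H_i)_{jl}$, $j\le l$, are independent Gaussians with variances

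$$\sigma^2,\qquad \sigma^2d_i,\qquad \sigma^2d_i(d_i-1)(1+\delta_{jl}). \tag{7}$$

We also need the bound

$$\mathbb P(\|G\|_\infty>t)\le(CD)^{2n}e^{-t^2/16}. \tag{8}$$

Indeed, $\|G\|_\infty$ is at most twice the maximum of $\|G\|$ over a $1/(2eD)$-net of the complex unit ball. At each net point, $\mathbb E\exp(\|G\|^2/4)\le2^{m/2}$.

## 3. Convergence analysis

### 3.1. Arbitrary complex systems

**Lemma 1.** *Let $\mathbb K=\mathbb C$ and $m<n$. If $x\in\mathbb S$, $F(x)\ne0$ and $\|\nabla f(x)\|\le\|F(x)\|^2/(2\sqrt D)$, then*

$$\lambda_{\min}(\nabla^2f(x))\le-\tfrac12\|F(x)\|^2.$$

**Proof.** Since $m<n$, the kernel of $F'(x)$ contains a unit vector $\theta x+v$ with $v\in x^\perp$. Multiplying this vector by a phase, we may assume $\operatorname{Re}\sum_i\bar a_iH_i(v,v)\le0$. By (2),

$$0=F(x)^*F'(x)(\theta x+v)=(\nabla f)^*v+q\theta .$$

As $q\ge\|F(x)\|^2$, this gives $|\theta|^2\le1/(4D)$. Euler's identity gives $B_iv=-\theta d_ia_i$, so $\|Bv\|^2\le D|\theta|^2q$. By (3),

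$$\langle\nabla^2f\,v,v\rangle\le D|\theta|^2q-(1-|\theta|^2)q\le-q/2 .$$

Since $\|v\|\le1$, the claim follows. □

**Lemma 2.** *If $\|F\|_\infty\le1$, every step of (5) satisfies*

$$f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{16L^2}+\frac{L^2r^2}2 . \tag{9}$$

**Proof.** In the second branch, Taylor's formula bounds the change of $f$ by $-\|g\|^2/(2L^2)+L^2r^2/2$.

In the first branch, $\|R-\eta Jg\|^2\le\rho^2-\eta\|g\|^2$. Including the Taylor remainder of $R$, we obtain

$$\|F(x^{k+1})\|\le\rho-\frac{\eta\|g\|^2}{2\rho}+\frac{L^2\eta^2\|g\|^2}2\le\rho-\frac{\eta\|g\|^2}{4\rho}.$$

Thus $f$ decreases by at least $\eta\|g\|^2/8$. Finally, $\eta\ge1/(2L^2)$. □

**Theorem 1.** *Let $\mathbb K=\mathbb C$, $m<n$, $\|F\|_\infty\le1$, $0<\varepsilon\le1$ and $0<r\le n^{-1}(\varepsilon/L)^{12}$. For every $x^0\in\mathbb S$, the iteration (5) satisfies*

$$\mathbb E\,k_\varepsilon\le C\,D^8\varepsilon^{-6}\log^4(n/r).$$

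**Proof.** Suppose $\|F(x^0)\|>\varepsilon$. With $c_0=10^{-3}$, put

$$\ell=\log(n/r),\qquad \omega=f(x^0)/L^2,\qquad T=\lceil4\ell/\omega\rceil+1,\qquad \Delta=c_0^2T^{-3}.$$

Then $T\le6\ell/\omega\le12\ell L^2/\varepsilon^2$. Since $\ell\le2\log(1/r)$, we have $\ell^2\sqrt r\le9$. Hence $LrT^2\le1296/L\le c_0$, or equivalently $TL^2r^2\le\Delta$. By (9), $f$ increases by at most $\Delta/2$ over any stretch of at most $T$ steps.

Call a run *slow* if $f(x^T)>f(x^0)-\Delta$. We show that this has probability at most $1/4$.

*Step 1: slow runs stay near $x^0$.* Write $g^k=\nabla f(x^k)$. In a slow run, (9) gives

$$\sum_{k<T}\|g^k\|^2\le24L^2\Delta,\qquad f(x^k)\ge f(x^0)-2\Delta\ge f(x^0)/2 .$$

Therefore $\|g^k\|\le5L\sqrt\Delta<L\omega\le\|F(x^k)\|^2/L$ for $k<T$. All $T$ steps use the second branch, and Lemma 1 applies at $x^0$.

Consequently $x^k=N(z^k)$, where $z^0=x^0$ and

$$z^{k+1}=\Phi_k(z^k),\qquad \Phi_k(z)=z-\|z\|^2\nabla f(z)/L^2+\|z\|\xi^k .$$

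The relative step lengths $\|z^{k+1}-z^k\|/\|z^k\|$ sum to at most $5\sqrt{T\Delta}/L+Tr\le6c_0/(LT)$. Thus $z^0,\dots,z^T$ lie in the ball of radius $b=12c_0/(LT)$ about $x^0$.

Set $A=I-\nabla^2f(x^0)/L^2$. On that ball, (4) gives

$$\|\Phi_k'(z)-A\|\le(L+3)b+4\big(\|g^0\|/L^2+b\big)+r\le13Lb\le\frac1{4T}.$$

*Step 2: slow runs are rare.* Assume that some run is slow. The matrix $A$ is positive semidefinite. By Lemma 1, its largest eigenvalue satisfies $\lambda\ge1+\omega$. Let $u$ be a corresponding unit eigenvector.

Consider two slow runs that share $\xi^1,\dots,\xi^{T-1}$ and whose first perturbations differ by $tu$. The differences $w^k$ of their points $z^k$ satisfy

$$w^1=tu,\qquad \|w^{k+1}-Aw^k\|\le\|w^k\|/(4T)\quad(k\ge1).$$

By induction,

$$\|w^T-\lambda^{T-1}tu\|\le\Big[\big(\lambda+\tfrac1{4T}\big)^{T-1}-\lambda^{T-1}\Big]|t|\le\tfrac12\lambda^{T-1}|t| .$$

Since $\|w^T\|\le2b\le1/2$, we get $|t|\le\lambda^{1-T}\le(r/n)^2$.

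Given the later perturbations, the slow values of $\xi^0$ therefore meet every line parallel to $u$ in a set of diameter at most $(r/n)^2$. The volumes of the balls of radius $r$ in dimensions $2n-1$ and $2n$ have ratio at most $n/r$. By Fubini's theorem, a run is slow with probability at most $r/n\le1/4$. Hence

$$\mathbb Ef(x^T)\le f(x^0)-\Delta/2 .$$

*Step 3: summation.* Let $U(t)=t^{-3}$ for $t\ge\varepsilon^2/2$, and extend $U$ to $[0,\varepsilon^2/2]$ by its tangent line. Then $U$ is convex and $0\le U\le32\varepsilon^{-6}$. Convexity and $Tf(x^0)\le6\ell L^2$ give

$$\mathbb EU(f(x^T))-U(f(x^0))\ge\tfrac32f(x^0)^{-4}\Delta\ge c_0^2(6\ell L^2)^{-4}\,T .$$

Apply this to consecutive blocks, each with its own $T$, until a block ends with residual at most $\varepsilon$. Summing shows that their expected total length is at most $32c_0^{-2}(6\ell L^2)^4\varepsilon^{-6}$. □

**Remark.**

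- The solutions may be singular or form sets of positive dimension.
- An iteration requires one evaluation of $F$ and one product with each of $F'$ and $F'^*$. By automatic differentiation [16], this costs a constant number of evaluations and $O(n)$ further operations. For fixed $D$ and $\varepsilon$, and the largest admissible $r$, the expected running time is nearly linear in $n$ plus the cost of evaluating $F$.

### 3.2. SGD without added noise

Near a saddle point, a step of (6) may increase $f$ on average. The next lemma constructs a small modification of $f$ that decreases on average at every step.

Let $M\ge200$ be an upper bound for $m$, for $f$, for the derivatives of $f$ and $f_i$ of orders one to three on $\{\|x\|\ge1/2\}$, and for all $\|g_S\|$ on $\mathbb S$. Call $(y,u)\in\mathbb S\times\mathbb S$ an *escape pair* if

$$\|\nabla f(y)\|\le\frac1M,\qquad \nabla^2f(y)u=-\gamma u\ \text{ with }\gamma\ge\frac1M,\qquad \max_i|\langle u,\nabla f_i(y)\rangle|\ge\frac2M .$$

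**Lemma 3.** *Suppose every $y\in\mathbb S$ with $\|F(y)\|\ge\varepsilon$ and $\|\nabla f(y)\|\le1/M$ is the first entry of an escape pair. Then for every $x^0\in\mathbb S$ and $0<\eta\le M^{-70}$, the iteration (6) satisfies $\mathbb Ek_\varepsilon\le(M+1)\eta^{-2}$.*

**Proof.** Put $\phi(t)=1-e^{-t^2}$, $b=M^7\sqrt\eta$ and $\varrho=M^{-11}$. For each escape pair define

$$\Psi_{y,u}(x)=M^9b^2\Big[\phi\Big(\frac{\langle u,\nabla f(x)\rangle}b\Big)-\frac{\|x-y\|^2}{\varrho^2}\Big].$$

The escape pairs form a compact set. Let $W(x)$ be the maximum of $0$ and all $\Psi_{y,u}(x)$, and let $V=f-W$. Then $-1\le V\le M$. By optional stopping, it suffices to prove that one step $x\mapsto x^+$ satisfies

$$\mathbb EV(x^+)\le V(x)-\eta^2\qquad\text{whenever }\|F(x)\|>\varepsilon . \tag{10}$$

Write $g=\nabla f(x)=\mathbb Eg_S$. Since $g_S\perp x$, we have $\|x^+-x\|\le\eta M$ and $\|x^+-x+\eta g_S\|\le\eta^2M^2/2$. Also,

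$$\mathbb Ef(x^+)\le f(x)-\eta\|g\|^2+M^3\eta^2. \tag{11}$$

Suppose first that no escape pair attains $W(x)$, so that $W(x)=0$. A pair $(x,u)$ would give $\Psi_{x,u}(x)\ge0$, so the hypothesis forces $\|g\|>1/M$. Now (10) follows from (11) and $W(x^+)\ge0$.

Otherwise $W(x)=\Psi(x)\ge0$ for some $\Psi=\Psi_{y,u}$, and $\|x-y\|\le\varrho$. Put $t=\langle u,g\rangle$ and $\delta=\langle u,\nabla f(x^+)\rangle-t$. We have $\nabla^2f(x)u=-\gamma u+w$ with $\|w\|\le M\varrho$. Taylor's formula gives

$$\delta=\eta\gamma\langle u,g_S\rangle-\eta\langle w,g_S\rangle+e,\qquad |e|\le M^3\eta^2,\qquad |\delta|\le M^2\eta . \tag{12}$$

Let $t_i=\langle u,\nabla f_i(x)\rangle$. Some $|t_i|$ is at least $2/M-M\varrho$, whereas $|t|\le1/M+M\varrho$. Since $m\ge2$, this index satisfies $|t_i-t/m|\ge1/M$. The variance formula for sampling without replacement gives

$$\operatorname{Var}\langle u,g_S\rangle=\frac{m(m-s)}{s(m-1)}\sum_i(t_i-t/m)^2\ge M^{-3}.$$

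By (12), it follows that $\mathbb E\delta^2\ge\eta^2/(4M^5)$.

We now expand $b^2\phi((t+\delta)/b)$ to second order in $\delta$. The number $b\phi'(t/b)$ has the sign of $t$ and modulus at most $\min(2\|g\|,b)$. The first-order term therefore has mean at least

$$-2\eta M\varrho\|g\|^2-bM^3\eta^2 .$$

Next, $\phi''\ge1$ on $[-1/3,1/3]$, $|\phi''|\le2$ everywhere, and $|\delta|\le b/6$. Hence the remainder has mean at least $\eta^2/(8M^5)$ if $\|g\|\le b/6$, and at least $-M^4\eta^2$ otherwise. In both cases its mean is at least

$$\frac{\eta^2}{8M^5}-\frac{72M^4\eta^2\|g\|^2}{b^2}.$$

Finally, $\mathbb E\|x^+-y\|^2-\|x-y\|^2\le2\varrho\eta\|g\|+2M^2\eta^2$. Substituting the values of $b$ and $\varrho$ gives

$$\mathbb E\Psi(x^+)-\Psi(x)\ge\frac{M^4\eta^2}8-\frac{74}M\eta\|g\|^2-M^{19}\eta^{5/2}-2M^{34}\eta^2\|g\|-2M^{47}\eta^3 .$$

Use $2M^{34}\eta^2\|g\|\le\eta\|g\|^2/M+M^{69}\eta^3$ and $\eta\le M^{-70}$. The right side is then at least $(M^4/8-3)\eta^2-75\eta\|g\|^2/M$. Since $W(x^+)\ge\Psi(x^+)$, subtracting this from (11) proves (10). □

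**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $F=\bar F+\sigma G$, where $G$ is Gaussian, $\|\bar F\|_\infty\le1$, $2\le d_i\le D$ and $m\ge\max(2,n/2)$. Let $\sigma,\varepsilon\in(0,1]$ and $Q\ge nD/(\sigma\varepsilon)$. Assume that either*

*(a) $\mathbb K=\mathbb C$ and $m\le n-1$, or*

*(b) $\mathbb K=\mathbb R$, $\bar F=0$ and $m\le n-C\sqrt{n\log Q}$.*

*Then, with probability at least $1-3Q^{-n}$ over $F$, the iteration (6) satisfies*

$$\mathbb E[k_\varepsilon\mid F]\le\eta^{-3}$$

*for every starting point, every batch size $1\le s\le m-1$ and every stepsize $0<\eta\le Q^{-C}$.*

**Proof.** By (8), $\|F\|_\infty\le Q^{O(1)}$ except with probability $Q^{-n}$. On this event, (4) shows that $\|R'\|$ and all quantities in the definition of $M$ are at most some $M_0=Q^{O(1)}$. We use $M_0$ only to pass from arbitrary points to net points. Probabilities at net points are computed without conditioning on this event. Recall that a unit sphere of dimension $d$ has a $\tau$-net with at most $C^{d+1}\tau^{-d}$ points.

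*Step 1: negative curvature.* We claim that, except with a further probability $Q^{-n}$, every $x\in\mathbb S$ satisfies

$$\|F(x)\|\ge\varepsilon,\quad\|\nabla f(x)\|\le\frac{\varepsilon^2}{2\sqrt D}\quad\Longrightarrow\quad\lambda_{\min}(\nabla^2f(x))\le-\frac{\varepsilon^2}2 . \tag{13}$$

In case (a), this is Lemma 1.

In case (b), fix $x$ and condition on $a$ and $B$. Almost surely $\ker B$ has dimension $\nu=n-1-m$. By (7), the restriction of $\sum_ia_iH_i$ to $\ker B$ is a positive multiple of a $\nu\times\nu$ matrix $\Gamma$ from the Gaussian orthogonal ensemble, with off-diagonal variance one. We use the standard estimate

$$\mathbb P(\Gamma\succeq0)\le e^{-c\nu^2}.$$

To verify it, note that $\mathbb E\operatorname{tr}\Gamma^2\ge\nu^2$ and $\mathbb E\operatorname{tr}\Gamma^4\le C\nu^3$. Hölder's inequality gives $\mathbb E\operatorname{tr}|\Gamma|\ge c\nu^{3/2}$. The function $\operatorname{tr}|\Gamma|-\operatorname{tr}\Gamma$ is $C\sqrt\nu$-Lipschitz and vanishes when $\Gamma\succeq0$. Gaussian concentration [17] now gives the estimate.

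By (3), we thus have $\lambda_{\min}(\nabla^2f(x))+2f(x)\le0$ except with probability $e^{-c\nu^2}$. Take a union bound over an $\varepsilon^2/(10M_0)$-net, which has $Q^{O(n)}$ points. Moving to the nearest net point changes the left side by less than $\varepsilon^2/2$. The assumption on $m$ now gives (13).

*Step 2: the noise acts on the unstable eigenvectors.* For small $\tau>0$, call $(x,u,\lambda)$ *bad* if $x,u\in\mathbb S$, $\lambda\le-\varepsilon^2/2$ and

$$\|F(x)\|\ge\varepsilon,\quad\|\nabla f(x)\|\le\tau,\quad\nabla^2f(x)u=\lambda u,\quad\max_i|\langle u,\nabla f_i(x)\rangle|\le2\tau .$$

We show that bad triples are unlikely to exist.

Let $p$ be the real dimension of $x^\perp$, so $p=n-1$ or $p=2n-2$. Multiplying $x$ and $u$ by a common phase, we may assume that $x_1$ is real. Then $x$ lies on a sphere of dimension $p$. Scalar invariance gives $\nabla^2f(x)x=-\nabla f(x)$ and, over $\mathbb C$, $\nabla^2f(x)(ix)=i\nabla f(x)$. Hence a bad triple has $|x^*u|\le4\tau/\varepsilon^2$.

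Choose a $\tau$-net for $x$. For each of its points, choose a $\tau$-net of the unit sphere of $x^\perp$. Also choose a $\tau$-net of $[-M_0,0]$. This gives at most $Q^{O(n)}\tau^{-2p}$ triples. If $\tau\le\varepsilon^2/(20M_0)$ and a bad triple exists, then one of these triples satisfies

$$\|a\|\ge\varepsilon/2,\quad\|\nabla f\|\le t,\quad\|\nabla^2f\,u-\lambda u\|\le t,\quad\max_i|\langle u,\nabla f_i\rangle|\le t, \tag{14}$$

where $t=CM_0\varepsilon^{-2}\tau$.

Fix a net triple, and use an orthonormal basis of $x^\perp$ that begins with $u$. We estimate the probability of (14) by (2), (3) and (7).

- Given $a$ and $B$, the $p$ real coordinates of $\nabla^2f\,u$ in $x^\perp$ are independent Gaussians with variances at least $\sigma^2\|a\|^2$. The third condition thus has probability at most $(2t/(\sigma\varepsilon))^p$.
- Given $a$, the real coordinates of all the $\nabla f_i$ are independent Gaussians, with variances at least $\sigma^2|a_i|^2$. The $p-1$ coordinates of $\nabla f$ orthogonal to $u$ contribute a factor at most $(2t/(\sigma\varepsilon))^{p-1}$.
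- The coordinates along $u$ are independent of those just used. They contribute at most $\prod_i\min\{1,t/(\sigma|a_i|)\}$.

Some index $j$ has $|a_j|\ge\varepsilon/(2\sqrt m)$, and its factor in the last product is at most $2t\sqrt m/(\sigma\varepsilon)$. Bound every other factor by $(t/(\sigma|a_i|))^{1/2}$. The $a_i$ are independent and $\mathbb E|a_i|^{-1/2}\le C\sigma^{-1/2}$. Summing over $j$, we see that (14) has probability at most

$$Q^{O(n)}\,t^{2p+(m-1)/2}.$$

The factor $t^{2p}$ cancels the factor $\tau^{-2p}$ in the size of the net, up to $Q^{O(n)}$. Since $(m-1)/2\ge n/8$, the union bound is at most $Q^{O(n)}\tau^{n/8}$. This is at most $Q^{-n}$ for $\tau=Q^{-C_1}$, where $C_1$ is a sufficiently large absolute constant.

*Step 3: conclusion.* Increase $C_1$ so that $M=1/\tau$ is at least $200$, $M_0$ and $2\sqrt D/\varepsilon^2$. Then (13) and the absence of bad triples give the hypothesis of Lemma 3. For $\eta\le M^{-70}$, we conclude that $\mathbb Ek_\varepsilon\le(M+1)\eta^{-2}\le\eta^{-3}$. □

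**Corollary.** *Let $\mathbb K=\mathbb C$, $d_i\ge2$ and $\max(2,n/2)\le m<n$. For Lebesgue-almost every system there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and every starting point, the iteration (6) converges almost surely and R-linearly to a solution.*

**Proof.** Take $F=G$ and let $Q\to\infty$. Almost surely, for each $\varepsilon=1/j$, the conclusion of Theorem 2 holds for all sufficiently small $\eta$.

By Bertini's theorem, $F'$ is almost surely surjective at every zero in $\mathbb S$. Compactness gives $\mu>0$ and $\varepsilon=1/j$ such that $\|\nabla f\|\ge\mu\|F\|$ on $\Omega=\{\|F\|\le2\varepsilon\}$. Since $\|g_S\|=O(\|F\|)$, we have $\mathbb Ef(x^+)\le(1-\eta\mu^2)f(x)$ on $\Omega$ for small $\eta$.

Thus $(1-\eta\mu^2)^{-k}f(x^k)$, stopped on leaving $\Omega$, is a nonnegative supermartingale. Starting from residual at most $\varepsilon$, the iteration leaves $\Omega$ with probability at most $1/4$. After each exit it returns to residual at most $\varepsilon$ almost surely. It therefore eventually remains in $\Omega$, where $f$ and the step lengths decay geometrically. □

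### 3.3. Exact solutions of real systems

A point of small residual may have a nearly singular Jacobian, so Theorem 2 does not by itself give a polynomial rate of linear convergence. When $m/n$ stays below one, a single perturbation removes this difficulty.

In this subsection, constants may depend on $\alpha$ and $D$. By (8), we can choose $\sigma=c/\sqrt n$ so that $\|\sigma G\|_\infty\le1$ with probability $1-o(1)$.

**Theorem 3.** *Fix $\alpha<1$ and $D$. Let $F=\sigma G$ be a real Gaussian system with this $\sigma$, with $2\le d_i\le D$ and $n/2\le m\le\alpha n$. From any starting point, proceed as follows.*

1. *Run (6) with $\eta=n^{-C}$, for a sufficiently large constant $C$, until the residual is at most $n^{-18}$.*
2. *Replace the current point $x$ by $y^0=N(x+n^{-6}\xi)$, where $\xi\sim\mathcal N(0,I/n)$.*
3. *Iterate $y^{k+1}=N(y^k-\nabla f(y^k)/L^2)$.*

*With probability $1-o(1)$ as $n\to\infty$, the iterates converge to a solution of (1). On the same event, for every $\varepsilon\in(0,1)$, the residual is at most $\varepsilon$ after $n^{O(1)}+O(n^{12}\log(1/\varepsilon))$ iterations in total.*

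**Proof.** Put $r=n^{-6}$ and $\nu=n-1-m\ge cn$. Theorem 2(b) with $Q=n^{20}$ and Markov's inequality show that the first stage takes $n^{O(1)}$ iterations with probability $1-o(1)$. It ends at a point $x$ with $\|F(x)\|\le r^3$.

*Step 1: uniform properties of $F$.* Fix an $r^3$-net of $\mathbb S$ with $n^{O(n)}$ points. At a net point, let $K=\ker B$, which has dimension $\nu$ almost surely. For $w\in\mathbb R^m$, let $H_w$ be the symmetric operator on $K$ defined by $\sum_iw_iH_i$. We claim that there are constants $j$ and $c_1>0$ such that, with probability $1-o(1)$, every net point satisfies:

(i) $B$ has fewer than $j$ singular values below $n^{-2}$;

(ii) $|\operatorname{tr}H_w|\le2n^{2/3}$ and $\operatorname{tr}H_w^2\ge c_1n$ for every unit vector $w$.

If (i) fails, then $\|B^Tw\|\le n^{-2}\|w\|$ on a subspace of dimension $j$. Choosing a maximal minor gives a basis of this subspace whose entries have modulus at most one and which forms the identity in $j$ coordinates. The corresponding $j$ rows of $B$ each lie within $n^{-3/2}$ of the span of the remaining $m-j$ rows. By (7), this has probability at most $n^j(C/n)^{j\nu}$. A sufficiently large constant $j$ allows a union bound over the net.

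For fixed unit $w$ and given $B$, the operator $H_w$ has the law of $c_wn^{-1/2}\Gamma$, with $c\le c_w\le C$. Its trace is a centered Gaussian of bounded variance. Moreover, $\operatorname{tr}\Gamma^2$ is twice a chi-square variable with $\nu(\nu+1)/2$ degrees of freedom. Hence $|\operatorname{tr}H_w|\le n^{2/3}$ and $\operatorname{tr}H_w^2\ge2c_1n$, except with probability $Ce^{-cn^{4/3}}$. Take a union bound over the net points and a $1/n$-net for $w$. Since $\|H_w\|\le C\|w\|$, this proves (ii).

*Step 2: the perturbation.* Fix $F$ with these properties and $\|F\|_\infty\le1$. Let $\bar x$ be a net point nearest to $x$, so $\|F(\bar x)\|=O(r^3)$. From now on, $B$, $K$ and $H_w$ refer to $\bar x$. We extend $B$ by $B\bar x=0$, so that $B=R'(\bar x)$.

Let $E$ and $E'$ be the spans of the left and right singular vectors belonging to the nonzero singular values below $n^{-2}$. Both have dimension less than $j$. Let $v$ be the projection of $\xi$ onto $K$.

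For a matrix $A$ of bounded norm, $\xi^TA\xi$ has mean $\operatorname{tr}A/n$ and variance $O(1/n)$. Apply this to the identity, to the projection onto $E'$, and to $H_w$ and $H_wH_{w'}$ for $w,w'$ in an orthonormal basis of $E$. With probability $1-o(1)$, we obtain $\|\xi\|\le2$, the projection of $\xi$ onto $E'$ is $o(1)$, and

$$\langle H_wv,v\rangle=o(1),\qquad\|H_wv\|^2\ge c_1-o(1)\qquad(w\in E,\ \|w\|=1). \tag{15}$$

All these estimates are uniform in $F$ and $\bar x$.

*Step 3: the first $n^5$ gradient steps.* Put $h^k=y^k-\bar x$. Then $h^0=r\xi_\perp+O(r^2)$, where $\xi_\perp$ is the projection of $\xi$ onto $\bar x^\perp$. Taylor's formula gives

$$h^{k+1}=(I-B^TB/L^2)h^k+O(\|h^k\|^2+r^3).$$

The matrix has norm at most one. Let $T=n^5$, so that $Tr^2=r/n$. By induction, $\|h^k\|\le3r$ for $k\le T$, and the accumulated error is $O(r/n)$. Components with singular values at least $n^{-2}$ are reduced by a factor $e^{-cn}$. Hence

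$$y^T=\bar x+rv+o(r).$$

*Step 4: the geometry near $y^T$.* Let $\mathcal B$ be the ball of radius $c_2r$ about $\bar x+rv$. For small constants $c_2,c_3>0$, we claim that

$$\|R'(y)^Tw\|\ge c_3r\|w\|\qquad(y\in\mathcal B,\ w\in\mathbb R^m). \tag{16}$$

Let $\|w\|=1$. If $\|B^Tw\|\ge nr$, the claim follows from $R'(y)=B+O(r)$. Otherwise $w$ is within $n^{-3}$ of $E$. The projection of $R'(y)^Tw$ onto $K$ differs from $rH_wv$ by at most $L^2c_2r+o(r)$. Thus (15) gives (16).

Next,

$$R(\bar x+rv)=\tfrac12r^2\big(H_i(v,v)\big)_{i\le m}+O(r^3).$$

By (15), the component of this vector in $E$ is $o(r^2)$. Its component in $E^\perp$ equals $Be$ for some $e\in\bar x^\perp$ with $\|e\|=O(n^2r^2)=o(r)$. Therefore $\tilde y=N(\bar x+rv-e)$ satisfies

$$\|\tilde y-y^T\|=o(r),\qquad\|R(\tilde y)\|=o(r^2).$$

*Step 5: linear convergence.* Write $\rho_k=\|F(y^k)\|$ and $g^k=\nabla f(y^k)$. Set

$$\bar\rho=2\|R(\tilde y)\|+L^2\|y^T-\tilde y\|^2=o(r^2).$$

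Suppose $k\ge T$, $\rho_k\ge\bar\rho$ and $\|y^k-\tilde y\|\le\|y^T-\tilde y\|$. Then

$$\langle g^k,y^k-\tilde y\rangle\ge\rho_k^2-\rho_k\big(\|R(\tilde y)\|+\tfrac12L^2\|y^k-\tilde y\|^2\big)\ge\rho_k^2/2 .$$

We have $\|g^k\|\le L\rho_k$, and the normalization here is the projection onto the unit ball. It follows that $\|y^{k+1}-\tilde y\|\le\|y^k-\tilde y\|$. Thus the iterates remain within $o(r)$ of $\tilde y$ until their residual falls below $\bar\rho$.

Inside $\mathcal B$, the descent inequality $\rho_{k+1}^2\le\rho_k^2-\|g^k\|^2/L^2$ and (16) give

$$\rho_{k+1}^2\le\Big(1-\frac{c_3^2r^2}{L^2}\Big)\rho_k^2,\qquad\|y^{k+1}-y^k\|\le\frac{2(\rho_k-\rho_{k+1})}{c_3r}.$$

Once the residual is below $\bar\rho$, the second inequality bounds the remaining path length by $2\bar\rho/(c_3r)=o(r)$. So the iterates never leave $\mathcal B$ after step $T$, and they converge. The first inequality, with $r^2=n^{-12}$, gives the stated rate. □

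## 4. Examples

The following exact examples explain the hypotheses. We report no numerical experiments.

### 4.1. Two examples with an increasing residual

Regard $z^3-2z+2=0$ as two real equations. The two singular values of the Jacobian are equal, so the unsafeguarded iteration of [1] is Newton's method. It has the classical attracting cycle $0\mapsto1\mapsto0$, and therefore fails on an open set of starting points.

For SGD, take the linear system $(x_1+x_2/2,\ x_1-x_2/2)$ at $x=(0,2)$. With $s=1$ and the stepsize of [1], either sample raises the squared residual from $2$ to $64/25$.

### 4.2. An example with vanishing sampling noise

Consider $F=(x_1^2+x_2^2,\ x_1^2+x_3^2)$ on $\mathbb C^3$. Its four projective zeros are regular. At $x=(1,0,0)$ the residual is nonzero and every $\nabla f_i$ vanishes, so neither unperturbed GD nor SGD moves. A guarantee for every starting point thus needs an additional ingredient, such as the perturbation in Theorem 1 or the random coefficients in Theorem 2. The restriction $s<m$ is also necessary, since full gradient descent fixes every maximizer of $f$.

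### 4.3. Examples without solutions

A Gaussian system with $m\ge n$ almost surely has no nonzero solution. The upper limit on $m$ in Theorems 1 and 2(a), and the limit $\alpha<1$ in Theorem 3, therefore cannot be raised. The real equation $x_1^2+\dots+x_n^2=0$ and its small perturbations have no solution on $\mathbb S$. Hence Theorems 1 and 2(a) do not extend to arbitrary real systems.

## 5. Conclusions

With a cap and small random perturbations, the explicit stepsize of [1] reaches any prescribed residual for every complex homogeneous system with $m<n$. For Gaussian systems in the ranges of Theorem 2, sampling the equations supplies all the noise that constant-step SGD needs. For real Gaussian systems of bounded degree with $1/2\le m/n\le\alpha<1$, one further perturbation gives a logarithmic dependence on the accuracy.

Two questions remain open. One is whether the last conclusion holds for square Gaussian systems, which would require control of the condition number of the root that the method selects. The other is whether Theorem 2 holds for a damped version of the sample-dependent stepsize of [1].

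## References

[1] W. Hao, A gradient descent method for solving a system of nonlinear equations, Appl. Math. Lett. 112 (2021) 106739.

[2] R. Gower, D. Lorenz, M. Winkler, A Bregman–Kaczmarz method for nonlinear systems of equations, 2023, arXiv:2303.08549.

[3] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, 2024, arXiv:2409.19791.

[4] C. Beltrán, L. Pardo, Smale's 17th problem: average polynomial time to compute affine and projective solutions, J. Amer. Math. Soc. 22 (2009) 363–385.

[5] P. Bürgisser, F. Cucker, On a problem posed by Steve Smale, Ann. of Math. 174 (2011) 1785–1836.

[6] P. Lairez, Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems, J. Amer. Math. Soc. 33 (2020) 487–526.

[7] P. Bürgisser, F. Cucker, P. Lairez, Rigid continuation paths II. Structured polynomial systems, 2020, arXiv:2010.10997.

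[8] A. Montanari, E. Subag, On Smale's 17th problem over the reals, 2024, arXiv:2405.01735.

[9] A. Montanari, E. Subag, Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions, 2023, arXiv:2306.13326.

[10] R. Bott, On a theorem of Lefschetz, Michigan Math. J. 6 (1959) 211–216.

[11] P. Griffiths, Hermitian differential geometry, Chern classes, and positive vector bundles, in: Global Analysis (Papers in Honor of K. Kodaira), Univ. Tokyo Press, 1969, pp. 185–251.

[12] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan, On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points, J. ACM 68 (2) (2021).

[13] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698–712.

[14] H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann, Escaping saddles with stochastic gradients, in: Proceedings of the 35th International Conference on Machine Learning, 2018.

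[15] S. Vlaski, A. Sayed, Second-order guarantees of stochastic gradient descent in nonconvex optimization, IEEE Trans. Automat. Control 67 (12) (2022).

[16] W. Baur, V. Strassen, The complexity of partial derivatives, Theoret. Comput. Sci. 22 (1983) 317–330.

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
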